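# The Trust Region Algorithm TRACE Has a Worst-Case Iteration Complexity of $\Theta(\epsilon^{-3}\log(1/\epsilon))$ When Only the Gradient Is Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract** The TRACE algorithm of Curtis, Robinson, and Samadi finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations when the Hessian is Lipschitz continuous. We determine what this guarantee costs. Fix any parameters for the algorithm, and any rule, depending only on the subproblem data, for the one multiplier that it leaves unspecified. Over twice continuously differentiable objectives with a given gradient Lipschitz constant and initial gap, the worst-case number of iterations is $\Theta(\epsilon^{-3}\log(1/\epsilon))$. A traditional trust region method needs only $\mathcal O(\epsilon^{-2})$. The count for TRACE becomes $\Theta(\epsilon^{-3/(1+\nu)}\log(1/\epsilon))$ if the Hessian is Hölder continuous with exponent $\nu\in(0,1)$, and $\Theta(L^{3/2}(\log L)\epsilon^{-3/2})$ if it is Lipschitz continuous with a large constant $L$. One variable suffices for these lower bounds.

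With a Lipschitz gradient and a bounded level set, the worst-case number of accepted steps is $\Theta(\epsilon^{-2})$ for convex objectives. It is $\Theta(\epsilon^{-1})$ for strongly convex ones, as soon as a condition number of 12 is allowed. Finally, adding a traditional ratio test does not remove the factor $L^{3/2}$, which we show is attained by the ARC algorithm as well.

**Keywords** unconstrained optimization · nonconvex optimization · trust-region methods · worst-case iteration complexity · lower bounds · Hölder continuity

**Mathematics Subject Classification** 49M15 · 65K05 · 65Y20 · 90C30 · 90C60

## 1 Introduction

Worst-case bounds now guide the design of methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and possibly nonconvex. The usual measure is the number of iterations after which

$$\|\nabla f(x_k)\|\le\epsilon. \tag{1.2}$$

When a method is redesigned to improve this number on one class of objectives, it is natural to ask what happens on the others.

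A traditional trust region method achieves (1.2) in $\mathcal O(\epsilon^{-2})$ iterations if the gradient is Lipschitz [9]. Curtis, Robinson, and Samadi [7] obtained $\mathcal O(\epsilon^{-3/2})$ for Lipschitz Hessians, matching the cubic regularization method ARC [3]. Their algorithm, TRACE, compares the decrease in $f$ with the cube of the step length rather than with the decrease in the model. After a rejection, it typically shrinks the trust region indirectly, by raising a Lagrange multiplier. They also prove that $\nabla f(x_k)\to0$ without a Lipschitz Hessian [7, Theorem 3.14], but give no rate in that case.

Other methods have stronger guarantees. If the Hessian is $L$-Lipschitz and the initial gap is $D$, the optimal complexity is of order $DL^{1/2}\epsilon^{-3/2}$ [1]. The trust region method of Hamad and Hinder [11] attains it up to an additive logarithm. They point out that the bounds proved for TRACE and ARC contain $L^{3/2}$ instead. For $\nu$-Hölder Hessians, the order $\epsilon^{-(2+\nu)/(1+\nu)}$ is attained without knowledge of $\nu$ in [5,8,13].

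The lower bounds in [1,2,4] that apply to TRACE are of these same optimal orders, so they do not show whether TRACE is slower or only less sharply analyzed. Lower bounds on the cost of not knowing $L$ and $D$, for a class of radius policies, appear in [14]. We know of no earlier result showing that TRACE can be slower in order than the method it was designed to improve.

We prove matching upper and lower bounds for TRACE with arbitrary fixed parameters. In the table below, $f$ is twice continuously differentiable, its gradient Lipschitz constant and initial gap are bounded, and $\epsilon\to0$.

| Further assumption | Gradient method [12] | TRACE, accepted steps | TRACE, iterations |
|---|---|---|---|
| $L$-Lipschitz Hessian, $L$ large | $\mathcal O(\epsilon^{-2})$ | $\Theta(L^{3/2}\epsilon^{-3/2})$ | $\Theta(L^{3/2}\epsilon^{-3/2}\log L)$ |
| $\nu$-Hölder Hessian, $0<\nu<1$ | $\mathcal O(\epsilon^{-2})$ | $\Theta(\epsilon^{-3/(1+\nu)})$ | $\Theta(\epsilon^{-3/(1+\nu)}\log\frac1\epsilon)$ |
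| none | $\mathcal O(\epsilon^{-2})$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-3}\log\frac1\epsilon)$ |
| convex | $\mathcal O(\epsilon^{-1})$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2}\log\frac1\epsilon)$ |
| strongly convex | $\mathcal O(\log\frac1\epsilon)$ | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-1}\log\frac1\epsilon)$ |

The last two rows assume a bound on the diameter of the initial level set. The last row assumes that the class allows a condition number of 12. The logarithms in the lower bounds require that one multiplier, which TRACE leaves free, be a function of the subproblem data. In the last two rows this function must be continuous.

Thus TRACE has a worse complexity than a traditional trust region method for every $\nu\le1/2$. On well-conditioned strongly convex problems, its worst case is exponentially larger than that of the gradient method. In the Lipschitz case, the bound on accepted steps and the bound on consecutive rejections in [7, Lemmas 3.20 and 3.24] are attained simultaneously. In particular, for the algorithm stated in [7], the logarithm multiplies the leading term, although it is listed as additive in [11, Table 1].

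The examples behind the table depend on $\epsilon$, so we also characterize the monotone sequences of gradient norms that TRACE can produce on a single function. We then show that part of the loss persists for a wider class of methods, including ARC.

Our examples use the approach of Cartis, Gould, and Toint [2,4], in which a run is prescribed and then interpolated. The example in §3.4 adapts their two-variable example for Newton's method. The radius argument in Lemma 3.3 follows an idea in [11], and the use of summability in Theorem 3.10 is related to [10].

We recall the algorithm in §2. We prove upper bounds in §3.1 and matching lower bounds in §3.2, treat convex objectives in §3.3, and treat other methods in §3.4. Concluding remarks are in §4, and Appendix A contains two interpolation lemmas.

*Notation.* We write $g=\nabla f$ and $H=\nabla^2f$, with a subscript $k$ for values at $x_k$. Norms are Euclidean or induced. The letters $c$ and $C$ denote positive constants that depend only on the parameters of the algorithm and may change from line to line. We fix a nonincreasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

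## 2 Algorithm Description

We study [7, Algorithm 1]. Its parameters satisfy

$$0<\eta<\tfrac12,\quad 0<\gamma_C<1<\gamma_E,\quad \gamma_\lambda>1,\quad 0<\underline\sigma\le\overline\sigma,\quad \sigma_0\ge\underline\sigma,\quad 0<\delta_0\le\Delta_0 .$$

The trial step $s_k$ globally minimizes $q_k(s)=f_k+g_k^Ts+\frac12s^TH_ks$ over $\|s\|\le\delta_k$. Its multiplier $\lambda_k\ge0$ satisfies

$$(H_k+\lambda_kI)s_k=-g_k,\qquad H_k+\lambda_kI\succeq0,\qquad \lambda_k(\delta_k-\|s_k\|)=0. \tag{2.1}$$

Put $\pi_k=\lambda_k/\|s_k\|$ and $s_k(\lambda)=-(H_k+\lambda I)^{-1}g_k$. The step *passes the cubic test* if

$$f_k-f(x_k+s_k)\ge\eta\|s_k\|^3. \tag{2.2}$$

Each iteration is of one of three types. Quantities that are not mentioned keep their values.

- **Acceptance.** If (2.2) holds and either $\pi_k\le\sigma_k$ or $\|s_k\|=\Delta_k$, then $x_{k+1}=x_k+s_k$, $\sigma_{k+1}=\max\{\sigma_k,\pi_k\}$, and
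$$\Delta_{k+1}=\max\{\Delta_k,\gamma_E\|s_k\|\},\qquad \delta_{k+1}=\min\{\Delta_{k+1},\max\{\delta_k,\gamma_E\|s_k\|\}\}.$$
- **Expansion.** If (2.2) holds but the step is not accepted, then $\delta_{k+1}=\min\{\Delta_k,\lambda_k/\sigma_k\}$.
- **Contraction.** If (2.2) fails, the radius is set by (C1) or (C2), and then $\sigma_{k+1}=\max\{\sigma_k,\pi_{k+1}\}$.
  - **(C1)** If $\pi_k<\underline\sigma$, let $\lambda=\lambda_k+(\underline\sigma\|g_k\|)^{1/2}$. If $\lambda\le\overline\sigma\|s_k(\lambda)\|$, then $\delta_{k+1}=\|s_k(\lambda)\|$. Otherwise, select $\hat\lambda\in(\lambda_k,\lambda)$ with $\underline\sigma\le\hat\lambda/\|s_k(\hat\lambda)\|\le\overline\sigma$, and set $\delta_{k+1}=\|s_k(\hat\lambda)\|$.
  - **(C2)** If $\pi_k\ge\underline\sigma$, then $\delta_{k+1}=\max\{\|s_k(\gamma_\lambda\lambda_k)\|,\gamma_C\|s_k\|\}$.

The choice of $\hat\lambda$ is left open in [7]. We make the following assumption, which is needed only for the logarithms in the lower bounds.

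**Assumption 2.1** *The value $\hat\lambda$ is a fixed function of $(g_k,H_k,\lambda_k)$, called the selection rule.*

For example, one may solve $\hat\lambda=\hat\sigma\|s_k(\hat\lambda)\|$ for a fixed $\hat\sigma\in[\underline\sigma,\overline\sigma]$. This rule is continuous.

The following facts are from [7, §3]. We include the argument to show that they need no Lipschitz assumption.

**Lemma 2.2** *Let $g_k\neq0$ and $\gamma=\min\{\gamma_\lambda,1/\gamma_C\}>1$.*

*(a) Unless iteration $k$ is a contraction, $\delta_{k+1}\ge\delta_k$. After an acceptance, $\delta_{k+1}\ge\gamma_E\|s_k\|$.*

*(b) An expansion never immediately follows an expansion or a contraction.*

*(c) After a contraction, $\|s_{k+1}\|\le\|s_k\|$. In case (C1), $\underline\sigma\le\pi_{k+1}\le\overline\sigma$. In case (C2),*
$$\pi_{k+1}\ge\gamma\pi_k,\qquad \lambda_{k+1}\le\gamma_\lambda\lambda_k,\qquad \|s_{k+1}\|\ge\gamma_C\|s_k\|.$$

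*Proof* The multiplier is nonincreasing in the radius. For $\lambda>\lambda_k$ we have $\|s_k(\lambda)\|<\|s_k\|$, and the radius $\|s_k(\lambda)\|$ yields the pair $(s_k(\lambda),\lambda)$; see [6, Chap. 7]. In (C1) we also have $H_k+\lambda I\succeq(\underline\sigma\|g_k\|)^{1/2}I$, so $\underline\sigma\|s_k(\lambda)\|\le\lambda$. These observations give (c).

By induction, $\delta_k\le\Delta_k$. At an expansion, $\lambda_k/\sigma_k>\|s_k\|=\delta_k$. This gives (a).

After a contraction, $\pi_{k+1}\le\sigma_{k+1}$ by definition. After an expansion, either $\lambda_{k+1}=0$, or $\|s_{k+1}\|=\Delta_{k+1}$, or $\|s_{k+1}\|=\lambda_k/\sigma_k\ge\lambda_{k+1}/\sigma_{k+1}$. This gives (b). □

## 3 Complexity Analysis

Let $k_\epsilon$ be the first index for which (1.2) holds, and let $a_\epsilon$ be the number of acceptances before it. Apart from evaluations at $x_0$, these count function evaluations and derivative evaluations, respectively. For a class of objectives, $K_\epsilon$ and $A_\epsilon$ denote their suprema over the class and over all dimensions.

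### 3.1 Upper Bounds

For $\nu\in[0,1]$ and $D,L,S>0$, let $\mathcal F_\nu(D,L,S)$ be the class described by the following assumption.

**Assumption 3.1** *The function $f$ is twice continuously differentiable, $f(x_0)-\inf f\le D$, and, for all $x\ne y$,*
$$\|H(x)\|\le S,\qquad \|H(x)-H(y)\|\le L\|x-y\|^\nu .$$

In $\mathcal F_0(D,2S,S)$ the last inequality is redundant, so this class assumes only an $S$-Lipschitz gradient and a bounded gap. We state our bounds in terms of

$$r=(\epsilon/L)^{1/(1+\nu)}\qquad\text{and}\qquad M=\epsilon/r^2=Lr^{\nu-1}. \tag{3.1}$$

Note that $M=L$ if $\nu=1$, while $M\to\infty$ as $\epsilon\to0$ if $\nu<1$.

We begin with two consequences of Taylor's theorem.

**Lemma 3.2** *For every $k$,*
$$\|g(x_k+s_k)\|\le\lambda_k\|s_k\|+L\|s_k\|^{1+\nu}. \tag{3.2}$$
*If iteration $k$ is a contraction, then*
$$\lambda_k<2\eta\|s_k\|+L\|s_k\|^\nu. \tag{3.3}$$

*Proof* The first bound follows from $g_k+H_ks_k=-\lambda_ks_k$. By (2.1), $f_k-q_k(s_k)\ge\frac12\lambda_k\|s_k\|^2$. Hence
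$$f_k-f(x_k+s_k)\ge\tfrac12\lambda_k\|s_k\|^2-\tfrac12L\|s_k\|^{2+\nu},$$
and the failure of (2.2) implies (3.3). □

Next we show that every accepted step, except possibly the last, is long.

**Lemma 3.3** *Let $r\le\delta_0$, $M\ge1$, and $c_0=(1+\overline\sigma+(1+2\eta)\gamma_\lambda/\gamma_C)^{-1}$. If $s_k$ is accepted and $k+1<k_\epsilon$, then $\|s_k\|\ge c_0r$.*

*Proof* We use induction over the accepted steps. We may assume that $t=\|s_k\|/r\le1$. Then $\|s_k\|^2\le t\epsilon$ and $L\|s_k\|^{1+\nu}\le t\epsilon$. Since $\|g_{k+1}\|>\epsilon$, (3.2) forces $\lambda_k>0$, so $\|s_k\|=\delta_k$.

Suppose that no contraction has occurred at the current point. By Lemma 2.2(a), $\delta_k$ is at least the length of the previous accepted step, or at least $\delta_0$ if there is none. The claim follows.

Otherwise, iteration $k-1$ is a contraction by Lemma 2.2(b). Lemma 2.2(c) and (3.3) give
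$$\lambda_k\le\overline\sigma\|s_k\|+(\gamma_\lambda/\gamma_C)\left(2\eta\|s_k\|+L\|s_k\|^\nu\right).$$
Substituting into (3.2) yields $\epsilon<t\epsilon/c_0$. □

We now count the iterations spent at one point.

**Lemma 3.4** *Let $r\le\delta_0$ and $M\ge2$. At a point with gradient norm above $\epsilon$, TRACE performs at most $C\log M+C\log(1+Sr/\epsilon)$ iterations. If the step accepted there has length at least $c_0r$, it performs at most $C\log M$.*

*Proof* By Lemma 2.2(b), at most one expansion occurs, and it precedes all contractions. Let iteration $k$ be the $j$th contraction, with $j\ge2$. Lemma 2.2(c) and (3.3) give
$$\underline\sigma\gamma^{j-2}\le\pi_k\le2\eta+M\max\{1,r/\|s_k\|\}. \tag{3.4}$$
Contractions do not lengthen the trial step, so the second claim follows.

For the first claim, suppose that $\|s_k\|<c_0r$. Then (3.3) gives $\lambda_k\|s_k\|\le(1+2\eta)c_0\epsilon\le\frac23\epsilon$. Since $\epsilon<\|g_k\|\le(S+\lambda_k)\|s_k\|$, we get $\|s_k\|\ge\epsilon/(3S)$. Thus $r/\|s_k\|\le\max\{1/c_0,3Sr/\epsilon\}$ in all cases, and (3.4) applies. □

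The upper bound follows from these two lemmas.

**Theorem 3.5** *If $f\in\mathcal F_\nu(D,L,S)$, $r\le\delta_0$, and $M\ge2$, then*
$$a_\epsilon\le1+CDr^{-3},\qquad k_\epsilon\le C(1+Dr^{-3})\log M+C\log(1+Sr/\epsilon).$$

*Proof* Each accepted step with $k+1<k_\epsilon$ lowers $f$ by at least $\eta c_0^3r^3$, so there are at most $D/(\eta c_0^3r^3)$ of them. Now apply Lemma 3.4 at each point visited. □

### 3.2 Lower Bounds

We now show that Theorem 3.5 is sharp. The constant $c_*\in(0,\frac12]$ below depends only on the parameters of the algorithm and is taken small enough for the proofs.

**Assumption 3.6** *The problem constants satisfy $r\le c_*$, $M\ge1/c_*$, $\epsilon r\le c_*D$, and $\epsilon/r\le S$.*

The logarithm has a simple source. After a Newton step is rejected, the multiplier restarts at the order of the step length and then grows geometrically. The trial step hardly changes until the multiplier is comparable to the curvature.

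To make this precise, put
$$\theta=\min\{1/\gamma_C-1,\ \gamma_E-1,\ 1/3\},\qquad m=\max\{\overline\sigma^2/\underline\sigma,\ \overline\sigma/\theta\}.$$
Given a vector $v\ne0$ and a symmetric matrix $B\succeq hI$ with $h>0$, let $s(\lambda)=-(B+\lambda I)^{-1}v$. Diagonalizing $B$ shows that
$$\|s(0)\|/(1+\theta)\le\|s(\lambda)\|\le\|s(0)\|\qquad\text{for }0\le\lambda\le\theta h. \tag{3.5}$$

**Lemma 3.7** *Suppose that $h\ge m\|s(0)\|$. Then (C1), applied to the data $(v,B,0)$, calls the selection rule, and*
$$\tfrac34\underline\sigma\|s(0)\|\le\hat\lambda\le\overline\sigma\|s(0)\|\le\theta h. \tag{3.6}$$
*Put $\lambda^{(0)}=0$ and $\lambda^{(j)}=\gamma_\lambda^{j-1}\hat\lambda$ for $j\ge1$. Suppose that TRACE reaches a point with gradient $v$, Hessian $B$, and radius at least $\|s(0)\|$. Suppose also that $J\ge0$ is the first index for which $s(\lambda^{(J)})$ passes the cubic test, and that $\lambda^{(J)}\le\theta h$.*

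*Then TRACE performs exactly $J$ contractions and accepts $s(\lambda^{(J)})$. The next radius is at least $(1+\theta)\|s(\lambda^{(J)})\|$.*

*Proof* We have $\|v\|\ge h\|s(0)\|\ge m\|s(0)\|^2$. Hence the value $\lambda=(\underline\sigma\|v\|)^{1/2}$ in (C1) satisfies $\lambda\ge\overline\sigma\|s(0)\|>\overline\sigma\|s(\lambda)\|$, and the rule is called. The upper bounds in (3.6) follow from $\hat\lambda\le\overline\sigma\|s(\hat\lambda)\|$ and the choice of $m$. The lower bound then follows from (3.5).

The first trial step is $s(0)$. If it fails, the second is $s(\lambda^{(1)})$, and all later contractions are of type (C2). For $j<J$, (3.5) gives $\|s(\lambda^{(j+1)})\|\ge\gamma_C\|s(\lambda^{(j)})\|$. Thus each of these later contractions multiplies the multiplier by exactly $\gamma_\lambda$.

The step $s(\lambda^{(J)})$ does not cause an expansion, since either its multiplier is zero or it follows a contraction. It is therefore accepted, and Lemma 2.2(a) bounds the next radius. □

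Our examples are built on the ramp
$$G(\zeta)=-p\int_0^\zeta\chi\big((t-Z)/\ell\big)\,dt,\qquad p,Z,\ell>0. \tag{3.7}$$
It equals $-p\zeta$ for $\zeta\le Z$ and is bounded below by $-p(Z+\ell)$. Moreover, $|G''|\le Cp/\ell$ and $|G'''|\le Cp/\ell^2$, so $G''$ is $\nu$-Hölder with constant $Cp/\ell^{1+\nu}$.

In the first example, the ramp carries a row of equally spaced wells. Each accepted step jumps from the side of one well to the same position in the next.

**Theorem 3.8** *Under Assumptions 2.1 and 3.6, there is a $C^\infty$ function $f\in\mathcal F_\nu(D,L,S)$ of one variable for which*
$$a_\epsilon\ge cDr^{-3}\qquad\text{and}\qquad k_\epsilon\ge cDr^{-3}\log M .$$
*There is also such a function on which TRACE begins with at least $cDr^{-3}$ consecutive accepted Newton steps before (1.2) holds. This second statement does not need Assumption 2.1.*

*Proof* Let $\ell=\kappa r$, where $\kappa\ge1$ is a large constant that is chosen before $c_*$. Take $v=-2\epsilon$ and $B=h=2\epsilon/\ell$, so that $s(\lambda)=\ell/(1+\lambda/h)$. For small $c_*$ we have
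$$\ell\le\delta_0,\qquad \eta\ell^2\le\epsilon,\qquad h/\ell=2M/\kappa^2\ge m.$$

*The trial steps.* Let $J\ge1$ be the largest index with $\lambda^{(J)}\le\theta h$. By (3.6),
$$J\ge\frac{\log(\theta h/(\overline\sigma\ell))}{\log\gamma_\lambda}\ge c\log M.$$
Put $d=s(\lambda^{(J)})$, so that $\frac34\ell\le\ell/(1+\theta)\le d\le\ell$. Put $w=\theta(\gamma_\lambda-1)\ell/(2\gamma_\lambda^2)$, so that $w\le\ell/24$. For $j<J$ we have $\lambda^{(j)}\le\lambda^{(J)}/\gamma_\lambda$, and maximality gives $\lambda^{(J)}>\theta h/\gamma_\lambda$. Hence
$$w\le\frac{9\ell}{16}\cdot\frac{\lambda^{(J)}-\lambda^{(j)}}h\le s(\lambda^{(j)})-d\le\frac\ell4\le d-w. \tag{3.8}$$

*The function.* Let $N=\lfloor D/(2\eta\ell^3)\rfloor$ and $z_i=id$ for $0\le i\le N$, with $x_0=0$. Take the ramp (3.7) with $p=\eta d^2\le\epsilon$ and $Z=(N+1)d$. Lemma A.1 provides a function $\varphi$, vanishing outside the intervals $(z_i-w,z_i+w)$, with
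$$\varphi(z_i)=0,\qquad \varphi'(z_i)=p-2\epsilon,\qquad \varphi''(z_i)=h.$$
Set $f=G+\varphi$.

Since $w/\ell$ is a constant, $|f''|\le C\epsilon/\ell\le CS/\kappa$. The Hölder constant of $f''$ is at most $C\epsilon/\ell^{1+\nu}\le CL/\kappa$. These constants $C$ do not depend on $\kappa$, so we may fix $\kappa$ to make the bounds at most $S$ and $L$. Also,
$$f(0)-\inf f\le\eta\ell^3(N+2)+C\epsilon\ell\le D/2+C\epsilon\ell\le D$$
for small $c_*$. Thus $f\in\mathcal F_\nu(D,L,S)$, and $N\ge cDr^{-3}$.

*The run.* Suppose that TRACE reaches $z_i$, with $i<N$ and radius at least $\ell$. This holds for $i=0$. We have $f'(z_i)=v$ and $f''(z_i)=h$.

For $j<J$ and $u=s(\lambda^{(j)})$, (3.8) shows that $\varphi(z_i+u)=0$. Therefore
$$f(z_i)-f(z_i+u)=\eta d^2u<\eta u^3,\qquad\text{while}\qquad f(z_i)-f(z_i+d)=\eta d^3 .$$
By Lemma 3.7, TRACE performs $J$ contractions and moves to $z_{i+1}$ with radius at least $(1+\theta)d\ge\ell$. Since $|f'(z_i)|=2\epsilon$ for all $i\le N$, we obtain $a_\epsilon\ge N$ and $k_\epsilon\ge NJ$.

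For the second statement, use the same construction with $J=0$ and $d=\ell$. □

Combining the two bounds gives our main result.

**Theorem 3.9** *Let Assumption 2.1 hold, and fix $\nu,D,L,S$. Suppose that $L\le2S$ if $\nu=0$, and that $L\ge1/c_*$ if $\nu=1$. Then, for the class $\mathcal F_\nu(D,L,S)$ and all sufficiently small $\epsilon$,*
$$A_\epsilon=\Theta\big(D(L/\epsilon)^{3/(1+\nu)}\big),\qquad K_\epsilon=\Theta\big(D(L/\epsilon)^{3/(1+\nu)}\log M\big),$$
*where $M=L^{2/(1+\nu)}\epsilon^{-(1-\nu)/(1+\nu)}$. The implied constants depend only on the parameters of the algorithm.*

*Proof* For small $\epsilon$, Theorem 3.5 applies and its additive terms are dominated by the leading ones. If $\nu>0$, Assumption 3.6 holds for small $\epsilon$, so Theorem 3.8 applies. If $\nu=0$, apply Theorem 3.8 with $L/2$ in place of $L$. □

For a single function, the cubic test is the only restriction on monotone convergence, in the following sense.

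**Theorem 3.10** *Let $\nu\in[0,1]$ and $e_0\ge e_1\ge\dots>0$. The following are equivalent.*

*(a) For some $D,L,S$ and some $f\in\mathcal F_\nu(D,L,S)$, the gradient norms at the successive distinct iterates of TRACE are $e_0,e_1,\dots$.*

*(b) $\sum_ie_i^{3/(1+\nu)}<\infty$.*

*If (b) holds, one can take $n=1$, with every iteration an accepted Newton step.*

*Proof* Assume (a), and enlarge $L$ so that $L\ge2$. Theorem 3.5 shows that $e_i\to0$. For large $i$, Lemma 3.3 with $\epsilon=e_i/2$ shows that the step arriving at the $i$th point has length at least $c_0(e_i/(2L))^{1/(1+\nu)}$. Summing (2.2) gives (b).

Assume (b). Let $\ell_i=\kappa\max\{e_i^{1/(1+\nu)},1/(i+1)\}$, with $\kappa>0$ chosen so that $\ell_0=\delta_0$. Put $z_0=x_0=0$ and $z_{i+1}=z_i+\ell_i$. Then $\ell_i$ is nonincreasing, $z_i\to\infty$, and $\sum_i\ell_i^3<\infty$. The function
$$F(\zeta)=\sum_i\eta\ell_i^3\,\chi\big((\zeta-z_i)/\ell_i\big)$$
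is bounded, as are its first three derivatives. It satisfies $F'(z_i)=F''(z_i)=0$ and $F(z_i)-F(z_{i+1})=\eta\ell_i^3$.

Since $e_i\le(\ell_i/\kappa)^{1+\nu}$, Lemma A.1 applies with radii $\ell_i/2$, first derivatives $-e_i$, and second derivatives $e_i/\ell_i$. The resulting $f=F+\varphi$ lies in some $\mathcal F_\nu(D,L,S)$. Its Newton step at $z_i$ is $\ell_i\le\delta_0$ and passes the cubic test. By induction, every step is accepted and the radius never decreases. □

For example, with $\nu=0$ we obtain one function that satisfies the assumptions of [7, Theorem 3.14] and has $|g_k|=(k+2)^{-1/3}/\log(k+2)$ for all $k$.

### 3.3 Convex and Strongly Convex Objectives

The examples above have many local minimizers, but the slow behavior does not depend on this. For $\mu\ge0$ and $S,R>0$, let $\mathcal K(S,\mu,R)$ be the following class.

**Assumption 3.11** *The function $f$ is twice continuously differentiable, $\mu I\preceq H(x)\preceq SI$ for all $x$, and the set $\{x:f(x)\le f(x_0)\}$ has diameter at most $R$.*

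We treat the cases $\mu=0$ and $\mu>0$ together by setting
$$\mu_\epsilon=\max\{\mu,\epsilon/R\},\qquad X_\epsilon=\frac{S^3}{\mu_\epsilon\,\epsilon}.$$
In this subsection, "small $\epsilon$" means small in terms of $S$, $\mu$, $R$, and the parameters of the algorithm.

**Lemma 3.12** *For small $\epsilon$, every $f\in\mathcal K(S,\mu,R)$ has $a_\epsilon\le CX_\epsilon$ and $k_\epsilon\le CX_\epsilon\log(1/\epsilon)$.*

*Proof* The class is contained in $\mathcal F_0(SR^2/2,S,S)$. Let $\epsilon_j=2^j\epsilon$, and let $j_*$ be the largest index with $\epsilon_{j_*}\le\min\{S\delta_0,S^2/2\}$. By Theorem 3.5, $a_{\epsilon_{j_*}}$ is bounded independently of $\epsilon$.

Let $0\le j<j_*$. When the gradient norm first drops to $2\epsilon_j$ or below, convexity gives
$$f-\min f\le\min\{2R\epsilon_j,\ 2\epsilon_j^2/\mu\}\le2\epsilon_j^2/\mu_\epsilon .$$
Lemma 3.3 with tolerance $\epsilon_j$ then shows that
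$$a_{\epsilon_j}-a_{\epsilon_{j+1}}\le1+CS^3/(\mu_\epsilon\epsilon_j).$$
Summing over $j$ gives the first claim, because $j_*=\mathcal O(\log(1/\epsilon))$. The second follows from Lemma 3.4, since here $M=S^2/\epsilon$ and $Sr/\epsilon=1$. □

For the lower bound, we make the iterates cross a quadratic valley repeatedly while they descend very slowly along it.

**Lemma 3.13** *Let $\mu\le S/12$. For small $\epsilon$, some $C^\infty$ function $f\in\mathcal K(S,\mu,R)$ of two variables has $a_\epsilon\ge cX_\epsilon$. If the selection rule is continuous, $f$ can be chosen so that also $k_\epsilon\ge cX_\epsilon\log(1/\epsilon)$.*

*Proof* Put $b=S/2$, $\omega=\max\{\mu,4\epsilon/R\}$, and $d=540\eta\epsilon^2/b^3$. For small $\epsilon$ we have $2\omega\le b/3$ and $bd\le\epsilon/10$. Let
$$F(\xi,\zeta)=\tfrac12b\xi^2+\omega\zeta^2 .$$

*The iterates.* Let $N=\lfloor\epsilon/(40\omega d)\rfloor$, so that $N\ge cX_\epsilon$. For $0\le i\le N$, define
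$$p_i=\frac{\epsilon}{10}-2\omega d\,i\in\Big[\frac{\epsilon}{20},\frac{\epsilon}{10}\Big],\qquad z_i=\Big((-1)^i\frac\epsilon b,\ \frac{p_i}{2\omega}\Big).$$
After a translation, $x_0=z_0$. The gradient $v_i=\nabla F(z_i)=((-1)^i\epsilon,p_i)$ satisfies $\epsilon<\|v_i\|\le2\epsilon$. The steps $u_i=z_{i+1}-z_i$ have a common length $\ell\in[2\epsilon/b,3\epsilon/b]$, and
$$\eta\ell^3\le F(z_i)-F(z_{i+1})=\tfrac12d(p_i+p_{i+1})\le7\eta\ell^3. \tag{3.9}$$
Comparing components gives
$$\|v_i+\tfrac b2u_i\|\le b\ell/20,\qquad \|v_{i+1}-\tfrac b2u_i\|\le b\ell/10. \tag{3.10}$$
By the first inequality, some multiple $E_i$ of a reflection, with $\|E_i\|\le b/20$, maps $u_i$ to $-v_i-\frac b2u_i$. The symmetric matrix $P_i=\frac b2I+E_i$ satisfies $P_iu_i=-v_i$, and its eigenvalues lie in $[0.45b,0.55b]$.

*The Hessians.* For $0\le t\le\theta b/3$, apply the notation of Lemma 3.7 with $v=v_i$, $B=P_i-tI$, and $h=b/3$. Then $B\succeq hI$ and $s(t)=u_i$. By (3.5), $\ell\le\|s(0)\|\le(1+\theta)\ell$. For small $\epsilon$ we therefore have $h\ge m\|s(0)\|$, and the selected value $\hat\lambda_i(t)$ lies in $[\frac34\underline\sigma\ell,\frac43\overline\sigma\ell]$.

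Let $J$ be the largest integer with $\frac43\gamma_\lambda^{J-1}\overline\sigma\ell\le\theta b/3$. Then $J\ge c\log(1/\epsilon)$, and
$$\mathcal I=\gamma_\lambda^{J-1}\big[\tfrac34\underline\sigma\ell,\tfrac43\overline\sigma\ell\big]\subseteq[cb,\theta b/3].$$
If the selection rule is continuous, then $t\mapsto\gamma_\lambda^{J-1}\hat\lambda_i(t)$ maps $\mathcal I$ continuously into itself. Let $t_i$ be a fixed point and set $B_i=P_i-t_iI$. For this Hessian, $\lambda^{(J)}=t_i$ and $s(\lambda^{(J)})=u_i$.

*The earlier trial steps go uphill.* For $j<J$, put $u=s(\lambda^{(j)})$ and $\tau=t_i-\lambda^{(j)}$. Then $\tau\ge(1-1/\gamma_\lambda)t_i\ge cb$ and
$$u-u_i=\tau(P_i-\tau I)^{-1}u_i.$$
The eigenvalues of $P_i-\tau I$ lie in $[b/3,0.55b]$. The second inequality in (3.10) gives
$$v_{i+1}^T(u-u_i)\ge\tau\ell^2\Big(\frac{0.5}{0.55}-\frac3{10}\Big)\ge\tfrac12\tau\ell^2 .$$
By convexity and (3.9), for small $\epsilon$,
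$$F(z_i+u)\ge F(z_i)-7\eta\ell^3+cb\ell^2>F(z_i). \tag{3.11}$$

*The function.* At each $z_i$ with $i<N$, add to $F$ a translate of the function in Lemma A.2, with $V=B_i-\nabla^2F$ and tolerance $\omega$. Take the supports so small that they are disjoint, contain no other $z_j$, and preserve the finitely many strict inequalities (3.11).

The resulting $f$ has the same values and gradients as $F$ at the points $z_i$, and $H(z_i)=B_i$ for $i<N$. Every Hessian of $f$ is within $\omega$ of a convex combination of $\nabla^2F$ and some $B_i$. Such combinations have eigenvalues in $[2\omega,b]$, so $\omega I\preceq H\preceq SI$. The initial level set thus lies in a ball of radius $\|v_0\|/\omega\le R/2$, and $f\in\mathcal K(S,\mu,R)$.

For small $\epsilon$ we have $\delta_0\ge(1+\theta)\ell$. By induction and Lemma 3.7, TRACE visits $z_0,\dots,z_N$ with $J$ contractions before each move.

Without continuity of the rule, take $B_i=P_i$ and $J=0$. The same points are then visited by Newton steps. □

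The two lemmas give the last two rows of the table in §1.

**Theorem 3.14** *Let $0\le\mu\le S/12$. For the class $\mathcal K(S,\mu,R)$ and small $\epsilon$,*
$$A_\epsilon=\Theta(RS^3\epsilon^{-2})\ \text{ if }\mu=0,\qquad A_\epsilon=\Theta(S^3\mu^{-1}\epsilon^{-1})\ \text{ if }\mu>0 .$$
*If the selection rule is continuous, then $K_\epsilon=\Theta(A_\epsilon\log(1/\epsilon))$ in both cases.*

This is consistent with the local quadratic convergence proved in [7, Theorem 3.29]. That result concerns one fixed function, whereas the Hessians in our examples vary more rapidly as $\epsilon\to0$.

### 3.4 Methods with a Traditional Ratio Test

In the preceding examples, the accepted steps achieve only a small fraction of the decrease predicted by the model. One might therefore try to repair TRACE by imposing a traditional ratio test as well. We show that this cannot restore the optimal rates.

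Call a trial step *good* if
$$f_k-f(x_k+s_k)\ge\max\{f_k-q_k(s_k),\ \eta\|s_k\|^3\}.$$
We consider any method with the following property.

**Assumption 3.15** *The method is deterministic and uses only the values of $f$, $g$, and $H$ at $x_0$ and at its trial points. There are positive constants $\eta,\overline\sigma,\delta_0$ such that the following holds. Suppose that $s_0,\dots,s_{k-1}$ are good, and that $H_j\succ0$ and $\|H_j^{-1}g_j\|\le\delta_0$ for all $j\le k$. Then*
$$s_k=-(H_k+\lambda_kI)^{-1}g_k\quad\text{with}\quad0\le\lambda_k\le\overline\sigma\|s_k\|,$$
*and $s_k$ is accepted if it is good.*

TRACE satisfies this assumption with $\lambda_k=0$, with or without an added ratio test. So does ARC [3] with exact Hessians and globally minimized cubic models. Indeed, a good step makes an ARC iteration very successful, so its weight $\sigma_k$ never exceeds $\sigma_0$, and $\lambda_k=\sigma_k\|s_k\|$.

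**Theorem 3.16** *Under Assumptions 3.6 and 3.15, there is a $C^\infty$ function $f\in\mathcal F_\nu(D,L,S)$ of two variables on which the method needs at least*
$$cD\min\{(L/\epsilon)^{3/(1+\nu)},\ S\epsilon^{-2}\}$$
*iterations to achieve (1.2). Here $c$ and $c_*$ depend only on $\eta$, $\overline\sigma$, and $\delta_0$.*

*Proof* Let $\ell=\kappa r$, with a large constant $\kappa\ge64$ chosen before $c_*$. Put $b=S/2$ and
$$p=\max\{(20\eta+2\overline\sigma)\ell^2,\ 32\epsilon^2/(b\ell)\},\qquad N=\lfloor D/(2p\ell)\rfloor .$$
Assumption 3.6 gives $p\le\epsilon$, $2\epsilon/b\le\ell$, and $2\ell\le\delta_0$. Let $F(\xi,\zeta)=\frac12b\xi^2+G(\zeta)$, where $G$ is the ramp (3.7) with $Z=N\ell$.

Starting from $x_0=0$, we construct iterates $x_k=(\xi_k,\zeta_k)$ with $|\xi_k|\le2\epsilon/b$ and $\zeta_k\le k\ell$ for $k\le N$. Once $x_k$ is known, use Lemma A.1 to modify $F$ in the open ball of radius $\ell/4$ about $x_k$, keeping the value at $x_k$, so that
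$$g_k=(\pm2\epsilon,-p),\qquad H_k=\operatorname{diag}(b,p/\ell).$$
The sign is positive exactly when $\xi_k\ge0$.

The Newton step has length at most $2\ell$. Hence $\|s_k\|\le2\ell$ and $\lambda_k\le2\overline\sigma\ell\le p/\ell$. It follows that $|\xi_{k+1}|\le2\epsilon/b$ and that $d_k=\zeta_{k+1}-\zeta_k$ lies in $[\ell/2,\ell]$. In particular, the balls are disjoint, so later modifications do not alter earlier information.

For $k<N$, we have
$$f_k-f(x_k+s_k)\ge pd_k-2\epsilon^2/b,\qquad f_k-q_k(s_k)\le pd_k-p\ell/8+2\epsilon^2/b .$$
Since $2\epsilon^2/b\le p\ell/16$, the actual decrease is at least the predicted one. It is also at least $\frac7{16}p\ell\ge\eta(2\ell)^3$. Thus $s_k$ is good, and the construction continues.

The gradient corrections have norm at most $2\epsilon$, and the Hessian corrections have norm at most $\epsilon/\ell$. As in Theorem 3.8, the final function has $\|H\|\le S/2+CS/\kappa$, Hölder constant at most $CL/\kappa$, and gap at most $D/2+C\epsilon\ell$. It therefore lies in $\mathcal F_\nu(D,L,S)$ for large $\kappa$ and small $c_*$. Finally, $k_\epsilon\ge N+1>D/(2p\ell)$, which gives the stated bound. □

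For $\nu=1$, large $L$, and small $\epsilon$, this bound is $cDL^{3/2}\epsilon^{-3/2}$. Thus the power of $L$ in the bound for ARC recorded in [11] is attained. For $0<\nu<1$, the exponent $\min\{3/(1+\nu),2\}$ is strictly larger than the exponent $(2+\nu)/(1+\nu)$ achieved in [5,8,13].

## 4 Conclusion

We have determined the worst-case complexity of TRACE, with fixed parameters, from Lipschitz Hessians with a large constant down to merely Lipschitz gradients. In the notation (3.1), it exceeds the rate $D/(\epsilon r)$ of the best regularization methods by a factor of order $M\log M$. The cubic acceptance test accounts for the factor $M$, and contraction through the multiplier accounts for $\log M$. By Theorem 3.16, a deterministic method that avoids this loss without knowing the smoothness constants must sometimes reject a good step, or shorten its steps although all previous ones were good.

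Two questions remain open. We have not determined the complexity for convex objectives with bounded level sets and Hölder Hessians of positive exponent. We also do not know whether randomizing the selection rule can remove the logarithm. It cannot remove the polynomial loss, since that already occurs on runs with no contractions.

## A Interpolation

The first lemma prescribes derivatives at separated points while controlling the Hölder constant of the Hessian.

**Lemma A.1** *Consider a locally finite family of disjoint open balls with centers $z_i$ and radii $w_i$. Let vectors $v_i$ and symmetric matrices $V_i$ satisfy $\|v_i\|+w_i\|V_i\|\le\Lambda w_i^{1+\nu}$. Then there is a $C^\infty$ function $\varphi$, vanishing outside the balls, with*
$$\varphi(z_i)=0,\qquad\nabla\varphi(z_i)=v_i,\qquad\nabla^2\varphi(z_i)=V_i .$$
*On the $i$th ball, $\|\nabla^j\varphi\|\le C\Lambda w_i^{2+\nu-j}$ for $0\le j\le3$. Moreover, $\nabla^2\varphi$ is $\nu$-Hölder on $\mathbb R^n$ with constant $C\Lambda$. The constant $C$ is absolute.*

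*Proof* Let $\varphi=\sum_i\varphi_i$, where
$$\varphi_i(z_i+y)=\chi\big(4\|y\|^2/w_i^2-1\big)\big(v_i^Ty+\tfrac12y^TV_iy\big).$$
The interpolation conditions are immediate, and the product rule gives the derivative bounds. These imply
$$\|\nabla^2\varphi_i(x)-\nabla^2\varphi_i(x')\|\le C\Lambda w_i^\nu\min\{1,\|x-x'\|/w_i\}\le C\Lambda\|x-x'\|^\nu .$$
At most two terms contribute to $\nabla^2\varphi(x)-\nabla^2\varphi(x')$. □

The second lemma uses a standard logarithmic cutoff to change the Hessian at one point while nearly preserving eigenvalue bounds.

**Lemma A.2** *Let $V$ be symmetric, and let $w,\omega>0$. There is a $C^\infty$ function $\varphi$, vanishing for $\|y\|\ge w$, with*
$$\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad\nabla^2\varphi(0)=V,\qquad|\varphi|\le\|V\|w^2,$$
*such that each $\nabla^2\varphi(y)$ is within $\omega$ of $\alpha V$ for some $\alpha\in[0,1]$.*

*Proof* For $T\ge1$, let $\alpha(y)=\chi(1+T^{-1}\log(\|y\|/w))$, with $\alpha(0)=1$. This function is smooth, equals $1$ near the origin, and vanishes for $\|y\|\ge w$. It satisfies
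$$\|\nabla\alpha(y)\|\le\frac{C}{T\|y\|},\qquad\|\nabla^2\alpha(y)\|\le\frac{C}{T\|y\|^2}.$$
For $\varphi(y)=\frac12\alpha(y)\,y^TVy$, the product rule gives $\|\nabla^2\varphi(y)-\alpha(y)V\|\le C\|V\|/T$. It suffices to take $T$ large. □
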